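# Importance Weighting Makes Domain Alignment Tractable for Deep Networks under Gradual Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain alignment can fail in two ways: the optimizer can stall, and a well aligned model can entangle the classes. We show that importance weighting removes both failures under an unindexed gradual shift, for smooth networks of any architecture. We start from the weighted Wasserstein regularized risk of Koç et al. (2026), which weights the source, and we also weight each target input by an inverse power of its distance from the source. Suppose that the shift moves steadily away from the source and that some residual block points back along it. We prove that the target risk of every network is then bounded in terms of the *gradient* of this objective and a margin loss on the source. As a consequence, a stochastic gradient method adapts any smooth pretrained network with a source margin to arbitrarily small target risk, along curved shifts and under label shift. For fixed regularity exponents, its cost is polynomial in the ratio of shift to margin. We also prove three converse results. A gradual shift is necessary for such a landscape, our condition on the weights is sharp, and the dependence on the gradualness exponent is optimal up to a constant factor in the exponent for statistical query algorithms, even those that see target labels.

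## 1. Introduction

Unsupervised domain adaptation (DA) usually proceeds by adding an alignment term to the source risk and running gradient descent (Ganin et al., 2016; Courty et al., 2017). The bounds that motivate this practice leave two gaps. They contain a term that depends on target labels (Ben-David et al., 2010; Koç et al., 2025), and they do not say whether the remaining terms can be minimized.

Koç et al. (2026) address both gaps for targets that mix shifts of unknown severity. They control the incomputable *entanglement* term with gradual shift and margin assumptions, and they propose importance weighting to ease the optimization. However, their assumptions concern the outputs of the classifier being trained, and they note that training may destroy them. The benefit for optimization is supported by experiments rather than a convergence guarantee. The question behind their work therefore remains: does gradient descent on a weighted alignment objective find the right target labels?

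In this paper we give a positive answer, provided that the target is weighted as well as the source. Our assumptions concern the data, the available residual blocks, and the smoothness and source margin of the pretrained network. The source class conditionals need not belong to any parametric family, and the pretrained network may misclassify almost all of the target.

The argument rests on one observation. Under a gradual shift, changing the model so that every input looks slightly less shifted has the same effect as reweighting the target. If the weights decay fast enough, this reweighting lowers the mass everywhere except near the source, where the loss is already small. It is therefore a descent direction for every network. This gives a risk bound in terms of the gradient (Theorem 3.1) and global convergence from finite samples (Theorems 4.1 and 4.2). Section 5 contains the converse results.

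**Notation.** Inputs lie in $\mathbb R^d$, and the labels in a finite set $\mathcal Y$ are identified with the vertices of the simplex $\triangle(\mathcal Y)$. The source and target distributions are $p$ and $q$, with input marginals $p_{\rm x}$ and $q_{\rm x}$. We use the loss $\ell(z,z')=\|z-z'\|^2\le 2$. The target risk of a classifier $f:\mathbb R^d\to\triangle(\mathcal Y)$ is $\epsilon_q(f)=\mathbb E_q\,\ell(f(x),y)$. A misclassified point has loss at least $1/2$, so the error rate is at most $2\epsilon_q(f)$. We write $J_f$ for the Jacobian, measured in operator norm, $f_\sharp$ for the pushforward, and $[\![\cdot]\!]$ for indicators.

## 2. Background and Related Work

### 2.1. Weighted Optimal Transport

Fix labeled examples $(x_i,y_i)\in\operatorname{supp}(p)$, $i\le m$. We are also given a measurable *score* $D:\mathbb R^d\to[0,\infty)$ that vanishes $p$-almost surely and at every $x_i$. One may think of the distance to the source support, or to a subspace containing it. For $r\in(0,1]$ and $\beta\ge0$, the target weights are

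$$\omega(x)=\min\{1,(r/D(x))^\beta\},$$

with $\omega=1$ where $D=0$.

**Definition 2.1** (Doubly weighted risk). Let $\mathrm{OT}_\ell$ denote the optimal transport cost for $\ell$. We set

$$\mathcal L(f)=\min_{w}\Big\{\sum_i w_i\,\ell(f(x_i),y_i)+\mathrm{OT}_\ell\Big(\sum_i w_i\delta_{f(x_i)},\ f_\sharp(\omega q_{\rm x})\Big)\Big\},$$

where $w\ge0$ has total mass $\mathbb E_q\,\omega$.

For $\beta=0$, this is the semi-relaxed $\mathrm W^2\mathrm R^2$ objective of Koç et al. (2026) with squared loss and $\lambda=1$. Fixing $w$ to be uniform as well gives the Wasserstein regularized risk (WRR). As in their Equation (9), free source weights let every target point choose its cheapest source point. Hence

$$\mathcal L(f)=\mathbb E_q[\omega\Psi_f],\qquad \Psi_f(x)=\min_i\big\{\ell(f(x_i),y_i)+\ell(f(x_i),f(x))\big\}.\tag{1}$$

### 2.2. Residual Blocks

We modify a network $f$ by placing a block $x\mapsto x+V_\theta(x)$ in front of it. The continuous vector field $V_\theta$ is linear in a parameter $\theta$ from a separable Hilbert space, and

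$$\|V_\theta(x)\|\le\|\theta\|\,D(x).$$

Blocks therefore never move the source. They may be nonlinear in $x$, as with kernel features. The parameter ranges over a closed convex subset $\Theta\ni0$ of the unit ball.

For a $C^1$ Lipschitz classifier $f$, let $i(x)$ be the first minimizer in (1), and put $\xi_f(x)=2J_f(x)^{\rm T}(f(x)-f(x_{i(x)}))$. The gradient $G(f)$ with respect to a new block, and the *slope* $\mathcal G(f)$, are defined by

$$\langle G(f),\theta\rangle=\mathbb E_q\big[\omega\,\langle\xi_f,V_\theta\rangle\big],\qquad \mathcal G(f)=\max_{\theta\in\Theta}\langle-G(f),\theta\rangle\le\|G(f)\|.\tag{2}$$

This is the gradient that backpropagation computes with the coupling held fixed. It uses no target labels.

### 2.3. Related Work

The closest work is that of Koç et al. (2026), from which we take the semi-relaxed objective and the idea of an unindexed shift ordered by distance. Their risk bounds require a model with a small objective value and do not show how to find one. The same is true of the bounds under connectedness (Wu et al., 2019) and expansion (Wei et al., 2021; Cai et al., 2021).

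Kumar et al. (2020) analyze indexed domains and linear models, with exact minimization of a non-convex loss. They assume less about the geometry of the shift than we do, and their bound is exponential in the ratio of shift to margin. The bound of Wang et al. (2022) is linear in the number of domains, but contains the length of the shift as an additive term. Chen & Chao (2021) order unindexed data by scores and evaluate the result empirically.

**Optimization.** Gradient methods for self-training have been analyzed for linear models with Gaussian or log-concave structure (Chen et al., 2020; Frei et al., 2022). The test-time adaptation guarantees of Sun et al. (2020) and Zhou et al. (2026) assume that unsupervised and supervised gradients are correlated, together with convexity or a Polyak–Łojasiewicz inequality. We derive our gradient inequality from the structure of the shift. We know of no published global guarantee for gradient-based alignment that covers arbitrary deep classifiers.

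Several of our tools are borrowed. Giving more weight to easy examples is the idea of curriculum learning (Bengio et al., 2009), and Mummadi et al. (2021) train input transformations without labels. Nitanda & Suzuki (2018) grow residual networks by gradient steps. Bartlett et al. (2018) exclude bad critical points in function space for supervised networks whose layers are all close to the identity. Theorem 4.2 uses the weak quasi-convexity argument of Hardt et al. (2018).

## 3. Assumptions for Tractable Domain Alignment

Our first assumption is a continuous counterpart, in input space, of the gradual shift assumption of Koç et al. (2026). It is not a consequence of theirs, and it does not involve a classifier.

**Assumption 3.1** (Gradual Shift). For $k,\rho\ge1$, $\mathrm{GS}(k,\rho)$ holds if there are a random Lipschitz curve $X:[0,1]\to\mathbb R^d$, a random label $y$, and a severity $t$ independent of $(X,y)$ with density $kt^{k-1}$ on $[0,1]$, such that:

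(a) $(X(t),y)\sim q$, and the law of $(X(0),y)$ is at most $\rho p$;

(b) almost surely, $D(X(u))/u$ is nondecreasing and at most $1$ on $(0,1]$, and $\|\dot X(u)\|\le D(X(u))/u$ for almost every $u$.

The learner sees one point from each curve, without its severity, origin or label. Part (a) allows label shift and any other bounded reweighting of the source. Constant curves account for target mass inside the source support. Part (b) says that the shift is ordered by the score and visible to it. It implies

$$\|X(u)-X(0)\|\le D(X(u))\le u,\tag{3}$$

so lengths are measured in units in which the shift is at most one.

The form of the severity density is less special than it looks. Every density $\pi$ on $(0,1]$ with $\pi(u)/u^{k-1}$ nonincreasing is a mixture of the densities $ku^{k-1}/c^k$ on $(0,c]$. This is Khintchine's representation, as extended by Olshen & Savage (1970). The factor $c$ can be absorbed into the curve. Thus $k=1$ covers all nonincreasing severity densities, which may differ between curves, and an upper bound on $k$ is all that the learner needs.

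**Assumption 3.2** (Probabilistic Margin). A classifier $f$ satisfies $\mathrm{PM}(\gamma,\eta)$ if

$$\mathbb E_p\sup_{\|v\|\le\gamma}\ell(f(x+v),y)\le\eta,$$

and every class has a labeled example with $\ell(f(x_i),y_i)\le\eta$.

This assumption involves only the source. The last one asks that some block point back along the shift.

**Assumption 3.3** (Restoring Block). Let $\bar V(x)=-\mathbb E[t\dot X(t)\mid X(t)=x]$. Then $\mathrm{RB}(\zeta)$ holds if $\mathbb E_q\|V_{\theta^\star}-\bar V\|\le\zeta$ for some unknown $\theta^\star\in\Theta$.

Only the mean velocity matters here, so curves may cross and the shift need not be invertible.

**Analysis.** We can now bound the target risk by a first-order quantity.

**Theorem 3.1.** *Assume $\mathrm{GS}(k,\rho)$ and $\mathrm{RB}(\zeta)$, and let $\beta>k$. Let $f$ be any $C^1$ classifier that is $\Lambda$-Lipschitz, with $\Lambda\ge1$, and satisfies $\mathrm{PM}(r,\eta)$. Then*

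$$(\beta-k)\,\mathcal L(f)\le\mathcal G(f)+5\beta\rho\eta+3\Lambda\zeta,\tag{4}$$

$$\epsilon_q(f)\le18\rho\eta+108\,\Lambda r^{-\beta}\,\mathcal L(f).\tag{5}$$

*In particular, if $\eta=\zeta=0$, then $\mathcal G(f)=0$ implies $\epsilon_q(f)=0$.*

*Proof Sketch.* Replace every severity $t$ by $ct$, with $c<1$. This multiplies the density at a given severity by at most $c^{-k}$. Outside $\{D\le r\}$, the arriving mass carries at most $c^\beta$ times the weight of the mass it replaces. Since $\Psi_f\ge0$, the loss there shrinks by $c^{\beta-k}$ whatever the shape of $\Psi_f$. Differentiating at $c=1$ gives (4). For (5), a curve that starts with the correct output and reaches a wrong one must spend time at least $1/(3\Lambda)$ away from all vertices, and $\mathcal L$ charges for this. □

Both sets of weights play a role. Free source weights turn the objective into the integral of a nonnegative function, and target weights make that integral contract. Inequality (5) controls entanglement with a coefficient that requires no target labels.

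The proof of (4) uses only the direction $\theta^\star$. If $V_{\theta^\star}$ is affine and $f$ has a dense first layer, this direction is a change of that layer which preserves the source outputs. The last statement of the theorem then holds at ordinary stationary points of the source risk plus $\mathcal L$, with all layers trained and no block added.

## 4. Minimizing the Doubly Weighted Risk

Theorem 3.1 requires a margin and a Lipschitz bound for the current network. We now show that these need only be assumed for the pretrained network $g$.

Start from $f_0=g$. At step $j$, estimate $G(f_j)$ by the empirical mean $\hat G_j$ of (2) over $n$ fresh target inputs, and set

$$\theta_j\in\arg\min_{\theta\in\Theta}\langle\hat G_j,\theta\rangle,\qquad f_{j+1}=f_j\circ(\mathrm{id}+hV_{\theta_j}).\tag{6}$$

When $\Theta$ is the unit ball, $\theta_j$ is the normalized negative gradient.

**Theorem 4.1.** *Assume $\mathrm{GS}(k,\rho)$ and $\mathrm{RB}(\zeta)$, and let $s\ge2$. Suppose that $g$ satisfies $\mathrm{PM}(1/s,\eta)$, is $s$-Lipschitz and has an $s^2$-Lipschitz Jacobian. Suppose that each $V_\theta$, $\theta\in\Theta$, is $\kappa$-Lipschitz and has an $s$-Lipschitz Jacobian. For $\varepsilon\in(0,1)$, put*

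$$P=s^{C(1+\kappa)(k+\kappa)}\,\varepsilon^{-C(1+\kappa)},$$

*where $C$ is an absolute constant. If $\rho\eta\le1/P$ and $\zeta\le1/P$, then $N$ steps of (6), with the parameters in (9), use $Nn\le P$ unlabeled samples and give*

$$\mathbb E\,\epsilon_q(f_N)\le\varepsilon.$$

*Proof Sketch.* By (4), the objective decays at rate $\beta-k$ in the elapsed time $jh$. The network could try to achieve this by sharpening a wrong decision boundary, but its Lipschitz constant grows at rate at most $\kappa$. For $\beta>k+\kappa$, the product $\Lambda\mathcal L$ in (5) therefore decays. The blocks fix the source, so the margin also shrinks at rate at most $\kappa$, and we choose $r$ below its final value. □

The dimension, the depth of $g$ and the number of classes enter the sample bound only through $s$, $k$ and $\kappa$. Each step takes $n$ passes of backpropagation and one linear minimization over $\Theta$.

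**Straight shifts.** For additive corruptions, one block trained by ordinary stochastic gradient descent suffices. The rate is then explicit and does not involve $\kappa$.

**Theorem 4.2.** *Assume $\mathrm{GS}(k,\rho)$. Suppose that for some $\theta^\star\in\Theta$, almost surely,*

$$V_\theta(X(u))=uV_\theta(X(1))\quad\text{and}\quad X(u)+V_{\theta^\star}(X(u))=X(0)\qquad\text{for all }u,\theta.$$

*Let $g$ be $C^1$ and $s$-Lipschitz, with $s\ge1$, and satisfy $\mathrm{PM}(1/s,\eta)$. Take $\beta=k+1$, $r=1/(2s)$ and $f_\theta=g\circ(\mathrm{id}+V_\theta)$. Run projected stochastic gradient descent on $\mathcal L(f_\theta)$ from $\theta_0=0$, with unit step size and one fresh sample per step. If $\hat\theta$ is uniform on $\theta_0,\dots,\theta_{n-1}$, then*

$$\mathbb E\,\epsilon_q(f_{\hat\theta})\le108\,(2s)^{k+2}\Big(\frac1n+11(k+1)\rho\eta\Big).$$

For example, let the source lie in a subspace $S$, and let the corruptions lie in an unknown subspace that meets $S$ only at the origin. Write $\Pi$ for the orthogonal projection onto $S^\perp$. After a choice of units, the two displayed conditions hold with $D(x)\propto\|\Pi x\|$ and $V_\theta(x)\propto\theta\,\Pi x$. The corruption may depend on the input and its label, and orthogonal projection onto $S$ need not remove it.

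## 5. Necessity and Lower Bounds

**Gradual shift is necessary.** Theorem 3.1 holds for all networks at once. We first show that such a conclusion forces the target to be a gradual shift along one of the blocks, whichever weights are used. Let $U=\{x:\operatorname{dist}(x,\operatorname{supp}p_{\rm x})>r\}$.

**Theorem 5.1.** *Let $\omega:\mathbb R^d\to(0,1]$ be any measurable weights, and put $\nu=\omega q_{\rm x}$. Assume that $D\le1$ holds $q$-almost surely and that each $V_\theta$ is $C^1$ and Lipschitz. Let $\mathcal F$ be the set of $C^1$ Lipschitz classifiers satisfying $\mathrm{PM}(r,0)$, and assume that some $f^\circ\in\mathcal F$ is one-hot on a neighborhood of $\operatorname{supp}q_{\rm x}$.*

*If, for some $\alpha>0$, we have $\mathcal G(f)\ge\alpha\mathcal L(f)$ for all $f\in\mathcal F$, then the flow $\varphi$ of some $V_\theta$, $\theta\in\Theta$, satisfies*

$$\nu(\varphi_h(E))\ge e^{\alpha h}\nu(E)\tag{7}$$

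*for all $h>0$ and Borel sets $E$ with $\varphi_u(E)\subset U$ for $0\le u\le h$. In particular, this flow carries almost every target input to within $r$ of the source, along a curve in $\operatorname{supp}q_{\rm x}$.*

**The condition $\beta>k$ is sharp.** Weighting the source alone does not suffice, even for linear decision boundaries.

**Proposition 5.1.** *For every $k\ge1$ and $\mu\in(0,1/3)$, there is a planar instance of Theorems 4.1 and 4.2 with $\rho=1$, $\eta=\zeta=0$, $\kappa=2$ and $s=O(1/\mu)$, with the following properties. Every network obtained by adding blocks belongs to a family $(f_c)_{c\in\mathbb R}$, and $g=f_{1/2}$. For $c\ge\mu$, the target error rate of $f_c$ is $1-(\mu/c)^k$. Moreover,*

$$\mathcal L(f_c)=A\,c^{\beta-k}\qquad\text{for }3\mu/2\le c\le\mu/(2r),$$

*where $A>0$ does not depend on $c$. For $\beta=0$, this holds for all $c\ge3\mu/2$, and $\mathcal L(f_c)$ equals the WRR of $f_c$.*

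On this instance, gradient flow in $c$ on WRR or $\mathrm W^2\mathrm R^2$ sends the objective to zero and the error rate to one. Adding a divergence penalty on the source weights changes nothing, because the resulting objective lies between these two. At $\beta=k$ and $r\le\mu/2$, the pretrained network is stationary and has error rate $1-(2\mu)^k$.

**The exponent must grow linearly with $k$.** A statistical query of tolerance $\tau$ specifies a function $\phi(x,y)\in[-1,1]$ and receives $\mathbb E_q\phi$ up to error $\tau$ (Kearns, 1998). Such queries may use target labels.

**Theorem 5.2.** *There is an absolute constant $C'$ with the following property. For every integer $k\ge3$ and $s\ge C'k^2$, there is a family of instances of Theorems 4.1 and 4.2 with $\rho=6$, $\eta=\zeta=0$ and $\kappa=2$, which differ only in the target. If an algorithm makes $Q$ queries of tolerance $\tau\le1/4$ and, on each instance, reaches error rate below $1/4$ with probability above $1/2$, then*

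$$\frac{Q+1}{\tau^2}\ge\Big(\frac{s}{C'k^2}\Big)^{k-2}.$$

On these instances, iteration (6) can be run with statistical queries, since its analysis needs only the $k(k-1)$ coordinates of $G(f_j)$ to accuracy $s^{-O(k)}$. For $s\ge(C'k^2)^2$, the optimal value of $Q/\tau^2$ is therefore $s^{\Theta(k)}$, with or without target labels.

## 6. Conclusion

We showed that weighting both sides of an optimal transport objective makes domain alignment tractable under an unindexed gradual shift. The slope of the objective bounds the target risk of any smooth network, and gradient steps preserve enough regularity for the bound to hold throughout training. Conversely, this landscape can occur for all networks only under a gradual shift.

The results have limits. They require a score that vanishes on the source and orders the shift, so they do not cover shifts that travel within the source support. The margin loss and the approximation error must be inverse polynomially small, and the exponents in Theorem 4.1 are large. We do not know whether their dependence on $\kappa$ is optimal, or whether the score can be learned jointly with the blocks.

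## Appendix

## A. Proofs

We first prove two lemmas about individual curves. The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives, whenever class $y$ has a labeled example with loss at most $\eta$,

$$\tfrac12\min_{y'\in\mathcal Y}\ell(f(x),y')\le\Psi_f(x)\le2\ell(f(x),y)+3\eta.\tag{8}$$

Also $\Psi_f\le4$. Under $\mathrm{GS}(k,\rho)$, write

$$\psi(u)=\Psi_f(X(u)),\qquad \omega_u=\omega(X(u)),\qquad I=\int_0^1ku^{k-1}\omega_u\psi(u)\,du,$$

so that $\mathbb E I=\mathcal L(f)$. Put

$$Z=\sup\{\ell(f(X(u)),y):D(X(u))\le r\}.$$

For $\Lambda\ge1$, call $f$ *$(\Lambda,\eta)$-regular* if $f\circ X$ is almost surely $\Lambda$-Lipschitz, $\mathbb EZ\le\rho\eta$, and each class has a labeled example with loss at most $\eta$. By Assumption 3.1 and (3), a $\Lambda$-Lipschitz classifier satisfying $\mathrm{PM}(r,\eta)$ is $(\Lambda,\eta)$-regular.

**Lemma A.1.** *If $f$ is $(\Lambda,\eta)$-regular, then*

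$$\mathbb E[\omega_t\,t\,\psi'(t)]\ge(\beta-k)\mathcal L(f)-5\beta\rho\eta.$$

*Proof.* Fix the curve, and split $I=I_{\rm near}+I_{\rm far}$ according to whether $D(X(u))\le r$. For $c\in(0,1)$, let

$$I(c)=\int_0^1ku^{k-1}\omega_u\psi(cu)\,du=c^{-k}\int_0^ckv^{k-1}\omega_{v/c}\,\psi(v)\,dv.$$

If $D(X(v))>r$, then $D(X(v/c))\ge D(X(v))/c$, so $\omega_{v/c}\le c^\beta\omega_v$. Otherwise $\omega_{v/c}\le1=\omega_v$. Since $\psi\ge0$,

$$I(c)\le c^{\beta-k}I_{\rm far}+c^{-k}I_{\rm near}.$$

Subtract both sides from $I$, divide by $1-c$ and let $c\uparrow1$. As $\psi$ is Lipschitz, dominated convergence gives

$$\int_0^1ku^{k-1}\omega_u\,u\,\psi'(u)\,du\ge(\beta-k)I_{\rm far}-kI_{\rm near}=(\beta-k)I-\beta I_{\rm near}.$$

By (8), $\mathbb EI_{\rm near}\le2\mathbb EZ+3\eta\le5\rho\eta$. Taking expectations proves the claim. □

**Lemma A.2.** *If $f$ is $(\Lambda,\eta)$-regular and $\beta\ge k$, then (5) holds.*

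*Proof.* Put $e(u)=\|f(X(u))-y\|$ and $R=\int_0^1ku^{k-1}e(u)^2du\le2$. Then $\epsilon_q(f)=\mathbb ER$. Distinct vertices are $\sqrt2>4/3$ apart. Hence $y$ is the nearest vertex whenever $e(u)\le2/3$, and (8) then gives $\psi(u)\ge e(u)^2/2$. We consider three cases.

If $Z>1/9$, then $R\le18Z$.

If $e\le2/3$ on all of $[0,1]$, then $R\le2r^{-\beta}I$, because $\omega_u\ge r^\beta$.

Otherwise, $e\le1/3$ on $[0,r]$ by (3), and $e>2/3$ somewhere. There is then an interval in $[r,1]$ of length at least $1/(3\Lambda)$ on which $1/3\le e\le2/3$. On this interval, $\psi\ge1/18$ and

$$ku^{k-1}\omega_u\ge u^{k-1}(r/u)^\beta\ge r^\beta.$$

Thus $I\ge r^\beta/(54\Lambda)$, and $R\le108\Lambda r^{-\beta}I$.

In every case $R\le18Z+108\Lambda r^{-\beta}I$. Take expectations. □

### A.1. Proof of Theorem 3.1

Inequality (5) is Lemma A.2. For (4), consider any $u\in(0,1)$ at which $X$ and $\psi$ are differentiable, and let $i=i(X(u))$. The function

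$$v\mapsto\ell(f(x_i),y_i)+\ell(f(x_i),f(X(v)))-\psi(v)$$

is nonnegative and vanishes at $u$. Its derivative at $u$ is therefore zero, which gives $\psi'(u)=\langle\xi_f(X(u)),\dot X(u)\rangle$. This argument also covers ties between nearest neighbors.

We have $\|\xi_f\|\le2\sqrt2\Lambda\le3\Lambda$. Conditioning on $X(t)$ yields

$$\langle-G(f),\theta^\star\rangle\ge-\mathbb E_q[\omega\langle\xi_f,\bar V\rangle]-3\Lambda\zeta=\mathbb E[\omega_t\,t\,\psi'(t)]-3\Lambda\zeta.$$

Lemma A.1 completes the proof. □

### A.2. Proof of Theorem 4.1

Choose

$$\begin{gathered}\beta=2(k+\kappa),\qquad T=\frac{\log(864\,s^{\beta+1}/\varepsilon)}{k+\kappa},\qquad\Lambda=se^{\kappa T},\qquad r=\frac1\Lambda,\\ \delta=\frac{\varepsilon}{900\Lambda^{\beta+1}},\qquad n=\Big\lceil\frac{36\Lambda^2}{\delta^2}\Big\rceil,\qquad N=\Big\lceil\frac{3T(1+T)\Lambda^2}{\delta}\Big\rceil,\qquad h=\frac TN.\end{gathered}\tag{9}$$

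We have $\Lambda\le\Lambda^\beta=s^\beta(864s^{\beta+1}/\varepsilon)^{2\kappa}$ and $T\le\log(864s^3/\varepsilon)$. A large enough absolute constant $C$ therefore ensures

$$Nn\le P,\qquad15\rho\eta\le\delta,\qquad3\Lambda\zeta\le\delta.$$

Put $\alpha=\beta-k$. Then $\alpha\ge1$ and $\beta\le2\alpha$. Also $h\alpha\le1$, since $h\le\delta\le2^{-\beta}$.

**Regularity of the iterates.** For $j\le N$, we have $f_j=g\circ F_j$, where $F_j$ fixes $\{D=0\}$ and has Lipschitz constant at most $(1+h\kappa)^j\le e^{\kappa T}$. It maps the ball of radius $r$ around a source point into the ball of radius $1/s$ around that point. Hence $f_j$ is $\Lambda$-Lipschitz and satisfies $\mathrm{PM}(r,\eta)$.

Let $M_j$ be the Lipschitz constant of $J_{f_j}$. The chain rule gives

$$M_{j+1}\le(1+h\kappa)^2M_j+hs^2(1+h\kappa)^j.$$

By induction, $M_j\le(1+jh)s^2(1+h\kappa)^{2j}\le(1+T)\Lambda^2$. The gradient of each function $x\mapsto\ell(f_j(x_i),f_j(x))$ thus has Lipschitz constant at most

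$$2\Lambda^2+2\sqrt2M_j\le6(1+T)\Lambda^2.$$

**Descent.** The outputs at the labeled examples never change. We bound $\Psi_{f_{j+1}}(x)$ from above by keeping the index that is optimal for $f_j$. Since $\omega\le1$ and $\|V_{\theta_j}\|\le1$ on the target, Taylor's theorem gives

$$\mathcal L(f_{j+1})\le\mathcal L(f_j)+h\langle G(f_j),\theta_j\rangle+3(1+T)\Lambda^2h^2.$$

The last term is at most $h\delta$. By the choice of $\theta_j$,

$$\langle G(f_j),\theta_j\rangle\le-\mathcal G(f_j)+2\|\hat G_j-G(f_j)\|.$$

Each sample gradient has norm at most $3\Lambda$. Conditionally on the past, the last term therefore has mean at most $6\Lambda/\sqrt n\le\delta$. Applying (4) and $5\beta\rho\eta\le2\alpha\delta/3$, we obtain

$$\mathbb E\mathcal L(f_{j+1})\le(1-h\alpha)\,\mathbb E\mathcal L(f_j)+\tfrac{11}3h\alpha\delta.$$

It follows that $\mathbb E\mathcal L(f_N)\le e^{-\alpha T}\mathcal L(g)+11\delta/3$.

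**Target risk.** By (3), (8) and the margin of $g$, the region $\{D\le1/s\}$ contributes at most $5\rho\eta\le\delta/3$ to $\mathcal L(g)$. Its complement contributes at most $4(rs)^\beta$. Hence

$$\mathbb E\mathcal L(f_N)\le4(rs)^\beta e^{-\alpha T}+4\delta.$$

Finally, (5) gives

$$\mathbb E\,\epsilon_q(f_N)\le18\rho\eta+432\,s^{\beta+1}e^{-(k+\kappa)T}+432\,\Lambda^{\beta+1}\delta\le\frac\varepsilon2+434\,\Lambda^{\beta+1}\delta\le\varepsilon.\qquad\square$$

### A.3. Proof of Theorem 4.2

For $\theta\in\Theta$, the assumptions give

$$f_\theta(X(u))=g\big(X(0)+V_{\theta-\theta^\star}(X(u))\big)=g\big(X(0)+uV_{\theta-\theta^\star}(X(1))\big).\tag{10}$$

Since $\|V_{\theta-\theta^\star}\|\le2D$ and $2r=1/s$, the classifier $f_\theta$ is $(2s,\eta)$-regular.

At a sample $x=X(t)$ with minimizing index $i$, the stochastic gradient $\hat G$ is defined by

$$\langle\hat G,\vartheta\rangle=2\omega(x)\big\langle f_\theta(x)-g(x_i),\ J_g(x+V_\theta(x))\,V_\vartheta(x)\big\rangle.$$

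By (10) and the differentiation argument of Section A.1, $\langle\hat G,\theta-\theta^\star\rangle=\omega_t\,t\,\psi'(t)$ almost surely. Lemma A.1 therefore gives

$$\mathbb E\langle\hat G,\theta-\theta^\star\rangle\ge\mathcal L(f_\theta)-5\beta\rho\eta.$$

As $\beta\ge2$, we have $\omega D^2\le r^2$. Consequently

$$\|\hat G\|^2\le4s^2\omega^2D^2\Psi_{f_\theta}\le\omega\Psi_{f_\theta},$$

and $\mathbb E\|\hat G\|^2\le\mathcal L(f_\theta)$. Projection onto $\Theta$ does not increase the distance to $\theta^\star$, so

$$\mathbb E\|\theta_{j+1}-\theta^\star\|^2\le\mathbb E\|\theta_j-\theta^\star\|^2-\mathbb E\mathcal L(f_{\theta_j})+10\beta\rho\eta.$$

Summing over $j<n$ yields $\mathbb E\mathcal L(f_{\hat\theta})\le1/n+10\beta\rho\eta$. Lemma A.2 with $\Lambda=1/r=2s$ gives the result. □

### A.4. Proof of Theorem 5.1

Let $\mathcal C$ be the cone of nonnegative $C^1$ functions with compact support in $U$. For $\theta\in\Theta$ and $\chi\in\mathcal C$, define

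$$B(\theta,\chi)=\int\big(\langle V_\theta,\nabla\chi\rangle+\alpha\chi\big)\,d\nu.$$

Take $v\in\mathcal C$ with $v\le1/2$, and let $f=(1-v)f^\circ+v\bar y$, where $\bar y$ is the center of the simplex. Then $f\in\mathcal F$ and $f(x_i)=y_i$ for all $i$. Near $\operatorname{supp}q_{\rm x}$, the map $f^\circ$ is locally constant and gives the unique vertex nearest to $f$. In that region,

$$\Psi_f=(1-1/|\mathcal Y|)\,v^2,\qquad\xi_f=\nabla\Psi_f.$$

The hypothesis therefore says that $\min_\theta B(\theta,v^2)\le0$. By homogeneity, this holds for every $v\in\mathcal C$.

For $\chi\in\mathcal C$, put $v_a=\sqrt{\chi+a^2}-a\in\mathcal C$. As $a\downarrow0$, we have $v_a^2\to\chi$ and

$$\nabla(v_a^2)=\big(1-a/\sqrt{\chi+a^2}\big)\nabla\chi\to\nabla\chi,$$

pointwise and boundedly. Here we use that $\nabla\chi=0$ wherever $\chi=0$. Thus $B(\theta,v_a^2)\to B(\theta,\chi)$ uniformly on $\Theta$, and $\min_\theta B(\theta,\chi)\le0$.

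We use the minimax theorem of Fan (1953): minimum and supremum can be exchanged for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second. It applies to $B$ with the weak topology on $\Theta$. We obtain a single $\theta$ with $B(\theta,\chi)\le0$ for all $\chi\in\mathcal C$.

Let $\varphi$ be the flow of $V_\theta$, and consider the open set

$$U_h=\{x:\varphi_u(x)\in U\text{ for all }u\in[0,h]\}.$$

If $\chi\in\mathcal C$ is supported in $U_h$, then $\chi_u=\chi\circ\varphi_{-u}\in\mathcal C$ for $u\in[0,h]$. Moreover,

$$\frac d{du}\int\chi_u\,d\nu=-\int\langle V_\theta,\nabla\chi_u\rangle\,d\nu\ge\alpha\int\chi_u\,d\nu.$$

Integrating gives $(\varphi_{-h})_\sharp\nu\ge e^{\alpha h}\nu$ as measures on $U_h$, which is (7).

Taking $E=U_h$ gives $\nu(U_h)\le e^{-\alpha h}$, so almost every target input leaves $U$ in finite time. Applying (7) to small neighborhoods of a point of $\operatorname{supp}\nu=\operatorname{supp}q_{\rm x}$ shows that its trajectory remains in this support until then. □

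### A.5. Proof of Proposition 5.1

Write inputs as $(a,b)$, and name the classes $y=\pm1$. The source puts mass $1/2$ on each point $(y\mu,0)$, and both points are labeled. With $y$ uniform, take

$$X(u)=y\,(\mu-u/2,\ u/2),\qquad D(a,b)=2|b|,\qquad V_\theta(a,b)=2b\,\theta.$$

Let $\Theta$ be the unit disc and $\theta^\star=(1/2,-1/2)$. Choose a smooth nondecreasing $\sigma$ with $\sigma(-a)=1-\sigma(a)$, with $\sigma(a)>1/2$ for $a>0$, and with $\sigma(a)=1$ for $a\ge\mu/2$. We obtain it by rescaling a fixed function. Define $f_c$ by giving class $+1$ the probability $\sigma(a+(1-2c)b)$.

We have $D(X(u))=u$, $\|\dot X\|=1/\sqrt2$ and $V_{\theta^\star}(X(u))=-u\dot X(u)=X(0)-X(u)$. Thus the stated assumptions hold with $g=f_{1/2}$. Composition with a block preserves the family $(f_c)$.

On a curve, the correct class has probability $\sigma(\mu-cu)$, which gives the error rate. Moreover $\psi(u)=\chi(cu)$, where $\chi(z)=2\sigma(-|\mu-z|)^2$ is supported in $[\mu/2,3\mu/2]$. For $c$ in the stated range, $\psi$ is supported in $[r,1]$. Hence

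$$\mathcal L(f_c)=c^{\beta-k}\,kr^\beta\int_0^\infty z^{k-1-\beta}\chi(z)\,dz.$$

For $\beta=0$, the cutoff $r$ plays no role. By symmetry, the nearest neighbor coupling then gives mass $1/2$ to each source point. It is therefore optimal for balanced transport too. □

### A.6. Proof of Theorem 5.2

We combine a periodic construction, in the spirit of Shamir (2018) and Bruna et al. (2021), with the orthogonality argument of Blum et al. (1994).

**Construction.** Let $j=k-1$, fix an integer $M\ge1$, and put $F=jM$. Inputs are $x=(a,b)/(2j)$, with $a\in\mathbb R$ and $b\in\mathbb R^j$. For the classes $y=\pm1$, define $S_{+1}=\mathbb Z+[-\frac18,\frac18]$ and $S_{-1}=S_{+1}+\frac12$.

The source has $b=0$, and its density in $(a,y)$ is proportional to $e^{-|a|}[\![Fa\in S_y]\!]$. One example of each class is labeled. For each $z\in\mathcal Z=\{1\}\times\{1,\dots,M\}^{j-1}$, the target has density

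$$q_z(a,b,y)=e^{-|a|}\,[\![Fa+\langle z,b\rangle\in S_y]\!],\qquad b\in[0,1]^j.$$

This integrates to one, because $\langle z,b\rangle$ is uniform modulo one when $b$ is uniform on the cube.

Take $D=\|b\|/\sqrt j$ and $V_\theta=\theta b/\sqrt j$, where $\theta\in\mathbb R^{k\times j}$ carries the Frobenius norm. The set $\Theta=\{\|\theta\|_{\rm op}\le1/\sqrt j\}$ lies in the unit ball, and its fields are $2$-Lipschitz in $x$.

Let $g(x)=\sigma(Fa)$, where $\sigma$ is a fixed smooth $1$-periodic map into the simplex that equals the vertex of class $y$ within distance $1/16$ of $S_y$. The conditions on $g$ hold with $\eta=0$ whenever $s\ge C_0k^2M$, for an absolute constant $C_0$. We take $M=\lfloor s/(C_0k^2)\rfloor$.

**Verification of the shift assumptions.** Put $a_0=a+\langle z,b\rangle/F$, and note that $0\le\langle z,b\rangle/F\le1$ on the cube. The density of $(a_0,b,y)$ is

$$e^{-|a_0-\langle z,b\rangle/F|}\,[\![Fa_0\in S_y]\!].$$

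The normalizing constant of the source is at most $2$. Hence the law of $(a_0,y)$ is at most $2e\le6$ times the source law.

Condition on $a_0$, $y$ and $v=b/\|b\|_\infty$. The radius $u=\|b\|_\infty\in(0,1]$ has density proportional to $u^{j-1}e^{-|a_0-u\langle z,v\rangle/F|}$. After division by $u^{k-1}$, its logarithmic derivative is at most $-1/u+1\le0$ almost everywhere. By the mixture representation in Section 3, we may write $b=t\bar b$. Here $\bar b\in[0,1]^j$, and $t$ has density $kt^{k-1}$ and is independent of $(a_0,y,\bar b)$. Set

$$X(u)=\frac1{2j}\big(a_0-u\langle z,\bar b\rangle/F,\ u\bar b\big),\qquad\theta^\star=\frac1{2\sqrt j}\begin{pmatrix}z^{\rm T}/F\\-\mathrm{Id}\end{pmatrix}.$$

Since $\|z\|\le F$, we have $\theta^\star\in\Theta$ and

$$\|\dot X\|\le\|\bar b\|/\sqrt j=D(X(u))/u\le1.$$

Also $V_\theta(X(u))=uV_\theta(X(1))$ and $V_{\theta^\star}(X(u))=-u\dot X(u)=X(0)-X(u)$. This verifies $\mathrm{GS}(k,6)$, $\mathrm{RB}(0)$ and the conditions of Theorem 4.2.

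**Counting queries.** Let $q_0$ have density $e^{-|a|}/4$ on $\mathbb R\times[0,1]^j\times\{\pm1\}$, and put

$$H_z=q_z/q_0-1=4[\![Fa+\langle z,b\rangle\in S_y]\!]-1.$$

Distinct $z,z'\in\mathcal Z$ are linearly independent integer vectors. Thus, under $q_0$, all nonconstant Fourier coefficients of $(\langle z,b\rangle,\langle z',b\rangle)$ modulo one vanish, and this pair is uniform on the torus. It follows that the $H_z$ are orthogonal in $L^2(q_0)$, with squared norm $3$. For any query $\phi$, Bessel's inequality gives

$$\sum_{z\in\mathcal Z}(\mathbb E_{q_z}\phi-\mathbb E_{q_0}\phi)^2\le3.$$

Let the oracle answer $\mathbb E_{q_0}\phi$ whenever this answer is valid. Fix the randomness of the algorithm, run it with these answers, and regard the error indicator of its output as one more query. That indicator has mean $1/2$ under $q_0$. For all but $3(Q+1)/\tau^2$ values of $z$, every answer is valid and the error rate under $q_z$ is at least $1/2-\tau\ge1/4$.

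Averaging over $z$ and the randomness, success with probability above $1/2$ requires

$$(Q+1)/\tau^2\ge|\mathcal Z|/6\ge(M/6)^{k-2}.$$

The theorem follows with $C'=12C_0$. □

## References

Bartlett, Evans & Long (2018). Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012.

Ben-David et al. (2010). A theory of learning from different domains. *Machine Learning*.

Bengio, Louradour, Collobert & Weston (2009). Curriculum learning. *ICML*.

Blum et al. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Bruna, Regev, Song & Tang (2021). Continuous LWE. *STOC*.

Cai, Gao, Lee & Lei (2021). A theory of label propagation for subpopulation shift. *ICML*.

Chen & Chao (2021). Gradual domain adaptation without indexed intermediate domains. *NeurIPS*.

Chen, Wei, Kumar & Ma (2020). Self-training avoids using spurious features under domain shift. *NeurIPS*.

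Courty, Flamary, Habrard & Rakotomamonjy (2017). Joint distribution optimal transportation for domain adaptation. *NeurIPS*.

Fan (1953). Minimax theorems. *PNAS*.

Frei, Zou, Chen & Gu (2022). Self-training converts weak learners to strong learners in mixture models. *AISTATS*.

Ganin et al. (2016). Domain-adversarial training of neural networks. *JMLR*.

Hardt, Ma & Recht (2018). Gradient descent learns linear dynamical systems. *JMLR*.

Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.

Koç, Soen, Chiang & Sugiyama (2025). Domain adaptation and entanglement: an optimal transport perspective. *AISTATS*.

Koç, Soen, Li & Sugiyama (2026). Incorporating importance weighting in optimal transport based domain alignment. *ICML*.

Kumar, Ma & Liang (2020). Understanding self-training for gradual domain adaptation. *ICML*.

Mummadi et al. (2021). Test-time adaptation to distribution shift by confidence maximization and input transformation. Preprint.

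Nitanda & Suzuki (2018). Functional gradient boosting based on residual network perception. *ICML*.

Olshen & Savage (1970). A generalized unimodality. *Journal of Applied Probability*.

Shamir (2018). Distribution-specific hardness of learning neural networks. *JMLR*.

Sun et al. (2020). Test-time training with self-supervision for generalization under distribution shifts. *ICML*.

Wang, Li & Zhao (2022). Understanding gradual domain adaptation: improved analysis, optimal path and beyond. *ICML*.

Wei, Shen, Chen & Ma (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.

Wu, Winston, Kaushik & Lipton (2019). Domain adaptation with asymmetrically-relaxed distribution alignment. *ICML*.

Zhou et al. (2026). On the learnability of test-time adaptation: a recovery complexity perspective. arXiv:2605.28057.
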